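# Parallel Complexity Bounds for Minimizing Functions Regularized by Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function regularized by a power of the $\ell_q$-norm, $1\le q<2$, by randomized methods that make $T$ rounds of $Q$ first-order queries. The known lower bound for this problem rests on a function that one batch reveals completely, and a random rotation does not repair it. We prove that the bound nevertheless survives, and we find its dependence on the batch size. For a Lipschitz continuous gradient and the cube of the $\ell_1$-norm, the optimal rate is $T^{-9}(\ln Q)^{-3}$, up to factors polylogarithmic in $T$ and the dimension. The answer changes when the smooth part is measured in an $\ell_r$-norm with $q<r<2$. For functions with bounded variation of the gradient, polynomial batches then improve the power of $T$ even in the large-scale setting, and we determine the optimal power.

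## 1 Introduction

The lower bounds of Nemirovski and Yudin (1983) concern methods that examine one point at a time. Nemirovski (1994) asked what remains of them when many points are examined at once. For Euclidean problems of large dimension they remain valid, since the classical hard functions can be rotated at random (Balkanski and Singer, 2018; Woodworth et al., 2018). For Lipschitz functions on $\mathbb R^n$, batches start to help only after about $\sqrt n$ rounds (Duchi et al., 2012; Bubeck et al., 2019). Parallel lower bounds in other geometries were obtained by Diakonikolas and Guzmán (2019) and Nie et al. (2026).

We consider the problem
$$
\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+\frac{\sigma}{p}\|x\|_q^p\Big\},\tag{1}
$$
where $f$ is convex and differentiable, and
$$
\|\nabla f(x)-\nabla f(y)\|_{r_*}\le H\|x-y\|_r^{\nu},\qquad x,y\in\mathbb R^n. \tag{2}
$$
Here $1\le q<r\le2$, $1/r+1/r_*=1$ and $\nu\in[0,1]$. We write
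$$
\kappa=1+\nu,\qquad \Delta=\frac1q-\frac1r,
$$
and assume that $p\ge2$ and $p>\kappa$. All our bounds are expressed through one number $\Lambda$, which determines a risk and a size of the solution:
$$
\mathcal E(\Lambda)=\Big(\frac{H}{\sigma^{\kappa/p}\Lambda}\Big)^{\frac p{p-\kappa}},\qquad
R(\Lambda)=\Big(\frac H{\sigma\Lambda}\Big)^{\frac1{p-\kappa}}.
$$
They satisfy $\mathcal E(\Lambda)=HR(\Lambda)^\kappa/\Lambda=\sigma R(\Lambda)^p$.

For $r=2$, Doikov (2022, Section 4) proved that the risk of any deterministic method after $T$ queries is at least of order $\mathcal E(T^{\nu+\kappa/q})$. For $\nu=1$ and the cube of the $\ell_1$-norm, this is $T^{-9}$. His hard function is a smoothing of
$$
\max_{1\le k\le T}\big[\xi_kx_{\alpha(k)}-(k-1)\delta\big],
$$
with unknown signs $\xi_k$ and an unknown permutation $\alpha$. A single batch of $2T$ queries, placed far out on the coordinate axes, reveals all of it.

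The usual remedy is not available, because the regularizer is not invariant under rotations. Hiding a direction by a rotation makes it dense, and this inflates its $\ell_q$-norm. For instance, take $\nu=0$ and $q=1$. The construction of Bubeck et al. (2019) needs dimension about $T^2$, so it gives only $\Lambda\approx T^{3/2}$ in place of $\Lambda=T$. This leads to our question.

*Is the lower bound for $\ell_q$-regularization a property of the problem, or only of methods that ask one question at a time?*

A **$(T,Q)$-method** works in $T$ rounds. In each round it chooses at most $Q$ points of $\mathbb R^n$, using its random seed and the earlier answers, and receives $f$ and $\nabla f$ at these points. It then returns a point $\hat x$. It knows the regularizer and the parameters of the class. Computation between rounds is free.

The table gives the optimal $\Lambda$ for $Q\ge(nT)^C$, $T\ge C\ln(nT)$ and $n\ge CT^4\ln(2TQ)$. Throughout, $C$ denotes absolute constants. We hide factors polylogarithmic in $nT$, but no powers of $\ln Q$.

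| Specification | One query per round (known) | $Q$ queries per round (new) | Reference |
|---|---|---|---|
| $r=2$, any $\nu$ | $T^{\nu+\kappa/q}$ | $T^{\nu+\kappa/q}(\ln Q)^{\kappa\Delta}$ | Theorems 3, 5 |
| $r=2$, $q=1$, $\nu=1$ | $T^3$ | $T^3\ln Q$ | special case |
| $\nu=0$, any $q<r\le 2$ | $T^{1/2+\Delta}$ | $T^{\min\{1/q,\;1/2+2\Delta\}}(\ln Q)^{\Delta}$ | Theorems 3, 5, 6 |
| $\nu=0$, $q=1$, $r=4/3$ | $T^{3/4}$ | $T(\ln Q)^{1/4}$ | special case |

Thus, for Euclidean smoothness, polynomial batches do not change the power of $T$. For $\nu=0$ and $q<r<2$ they do. They double the gain $\Delta$ that comes from the mismatch of the norms, until the exponent reaches $1/q$.

The sequential lower bounds in the table are due to Guzmán (2015) and Doikov (2022), and build on Guzmán and Nemirovski (2015). For minimization over an $\ell_q$-ball, they were recently matched by Bullins et al. (2026) and Martínez-Rubio et al. (2026); see also Loginov et al. (2026). Our theorems cover that problem too, with risk $HR^\kappa/\Lambda$ on a ball of radius $R$. We know of no earlier tight parallel bounds for $q<r$.

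Two ingredients are new. The lower bound hides *sparse* directions in a random binary tree of coordinate sets. The upper bound uses a Gaussian smoothing whose covariance grows, in groups of coordinates, as the method discovers where the solution is large. The borrowed ingredients are credited where they appear.

Section 2 reduces the lower bounds to a property of random convex sets. Section 3 presents the tree construction, and Section 4 the method. Section 5 completes the case $r<2$, and Section 6 lists open questions. The lemmas are proved in the Appendix.

## 2 Local Smoothing and Hidden Chains

Let $g$ be convex and $M$-Lipschitz in the Euclidean norm, and put
$$
\mathcal S_\mu[g](x)=\min_y\Big\{g(y)+\frac\mu2\|y-x\|_2^2\Big\}.
$$
We use the following standard facts (see Doikov, 2022, Section 2).

- The minimizer $y$ is characterized by $\mu(x-y)\in\partial g(y)$. In particular, $\|x-y\|_2\le M/\mu$.
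- The function $\mathcal S_\mu[g]$ is convex. Its gradient equals $\mu(x-y)$ and is $\mu$-Lipschitz.
- We have $g-M^2/(2\mu)\le\mathcal S_\mu[g]\le g$ and $\mathcal S_\mu[g]\ge\inf g$.

Consequently, $\mathcal S_\mu[g]$ satisfies (2) for $r=2$ with constant $(2M)^{1-\nu}\mu^\nu$.

Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ be a filtration. For $1\le j\le t\le m$, let $G_j^t$ be an $\mathcal F_t$-measurable compact convex subset of the Euclidean ball of radius $M$, and assume that $G_j:=G_j^m\subseteq G_j^t$. Denote the support functions of $G_j^t$ and $G_j$ by $h_j^t$ and $h_j$. The support function of the empty set is $-\infty$.

We call this family a **hidden chain with error $\pi$** if the following holds for every $t$.

**(A)** For every $\mathcal F_{t-1}$-measurable point $x$, with probability at least $1-\pi$,
$$
h_t^t(x)\ge\max\{0,h_{t+1}(x),\dots,h_m(x)\}.
$$

**(B)** For every $j\le t$ and every $\mathcal F_t$-measurable vector $v$, we have $\mathbb P(v\in G_j^t\setminus G_j)\le\pi/m$.

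With such a chain we associate
$$
\boxed{\;g(x)=\max\Big\{-2,\ \max_{1\le j\le m}\Big[h_j(x)-\frac{j-1}m\Big]\Big\},\qquad \mu=4mM^2.\;}
$$

We say that **the lower bound holds with $\Lambda$** if, for all $H,\sigma>0$ and every $(T,Q)$-method, there is a convex $f$ satisfying (2) such that
$$
\|x^*\|_q\le R(\Lambda)\qquad\text{and}\qquad \mathbb P\Big(F(\hat x)-F^*\ge\tfrac12\mathcal E(\Lambda)\Big)\ge\tfrac34 .
$$

The next lemma is a version of the round-by-round argument of Nemirovski (1994) and its successors.

**Lemma 1.** *Consider a hidden chain with $m>T$ and $\pi\le1/(16mQ)$. Assume that $\mathcal S_\mu[g]$ always satisfies (2) with constant $H_0$. Assume also that, with probability at least $7/8$, there is a point $w$ with $\|w\|_q\le D$ and $h_j(w)\le-2$ for all $j$. Then the lower bound holds with every $\Lambda\ge H_0D^\kappa$.*

## 3 Lower Complexity Bound

Fix an integer $k\ge1$ and $\eta\in(0,1]$, and let $W(a)=\min\{a,\sqrt{ka}\}$. For a set $U$ of coordinates and a vector $y\ge0$, define
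$$
P_U(y)=\int_0^\infty W\big(\#\{i\in U:y_i>\tau\}\big)\,d\tau=\sum_{i=1}^{|U|}\big(W(i)-W(i-1)\big)\,y_{[i]},
$$
where $y_{[1]}\ge y_{[2]}\ge\dots$ are the entries of $y$ on $U$. Since $W$ is concave and increasing, $P_U$ is a sorted $\ell_1$-norm, and so it is convex and monotone. Hence the *mask*
$$
N_U(x)=P_U(x_+)+\eta P_U(x_-)
$$
is convex, nonnegative and positively homogeneous. Here $x_+,x_-\ge0$ are the positive and negative parts of $x$.

At a given point, one mask typically dominates the *sum* of two hidden masks, with no loss in the constant. This allows us to iterate.

**Lemma 2.** *Let $(U',U'')$ be a uniformly random pair of disjoint subsets of $U$, each of size $|U|/8$. For every fixed $x$, with probability at least $1-16e^{-k/8}$,*
$$
N_{U'}(x)+N_{U''}(x)\le N_U(x).\tag{3}
$$

We also use the inequality of Hoeffding (1963) for sampling without replacement, in the following form. Let $A,A'\subseteq U$ with $|A'|=|U|/4$. If one of these sets is fixed and the other is uniformly random of a given size, then
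$$
\mathbb P\big(|A\cap A'|>|A|/2\big)\le e^{-|A|/8}.\tag{4}
$$

**Theorem 3.** *Let $r=2$ or $\nu=0$. For all $T,Q\ge1$ and $n\ge CT^4\ln(2TQ)$, the lower bound holds with*
$$
\Lambda=C\,T^{\nu}\Big(T^{1/q}\,\ln^{\Delta}(2TQ)\,\ln(2T)\Big)^{1+\nu}.
$$

**Proof.** Let $m=2^\ell$ be the smallest power of two greater than $T$, and set
$$
\boxed{\;k=\lceil8\ln(256m^2Q)\rceil,\qquad\eta=\frac1{8\sqrt m},\qquad n_0=256km.\;}
$$
Our function depends only on the first $8^\ell n_0=256km^4$ coordinates.

*Construction.* Take the complete binary tree with leaves $1,\dots,m$, numbered from left to right. We assign a set $U_v$ of coordinates to every node $v$. The root receives all $8^\ell n_0$ coordinates. The two children of $v$ receive a random pair of subsets of $U_v$, as in Lemma 2. Thus each leaf $j$ has $|U_j|=n_0$. Finally, we choose a uniformly random set $S_j\subset U_j$ of size $2k$. Every choice uses fresh randomness.

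Let $\mathcal R(j)$ be the set of right children that branch off the path from the root to $j$. These nodes have distinct heights, and their leaves partition $\{j+1,\dots,m\}$. Define
$$
\boxed{\;\phi_j(x)=\max_{A\subset S_j,\,|A|=k}\ \sum_{i\in A}x_i+\eta P_{U_j}(x_-),\qquad h_j(x)=\phi_j(x)+\sum_{v\in\mathcal R(j)}N_{U_v}(x).\;}
$$
The first $k$ weights of $P_U$ equal one, so $\phi_j\le N_{U_j}$ everywhere.

Let $\mathcal F_t$ be generated by $S_1,\dots,S_t$ and by the splits at all ancestors of the leaves $1,\dots,t$. For $j\le t$, the function $h_j$ is $\mathcal F_t$-measurable, convex and positively homogeneous. We take $G_j^t=\partial h_j(0)$ for all $t\ge j$, so (B) is trivial.

*Property (A).* Let $x$ be $\mathcal F_{t-1}$-measurable. We first show that $\phi_t(x)\ge0$ with high probability.

Let $A'\subset U_t$ index the $n_0/4$ smallest entries of $x$ on $U_t$, and put $a=\max\{0,-\max_{i\in A'}x_i\}$. Then $x_i\ge-a$ on $U_t\setminus A'$, and
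$$
\eta P_{U_t}(x_-)\ge\eta aW(n_0/4)=ak.
$$
Given $\mathcal F_{t-1}$ and $U_t$, the set $S_t$ is uniform. By (4), except with probability $e^{-k/4}$, it has at least $k$ elements outside $A'$. In that case the first term of $\phi_t(x)$ is at least $-ak$, and so $\phi_t(x)\ge0$.

Next, call a node *late* if all its leaves exceed $t$. The split at a late internal node $v$ is uniform given $\mathcal F_{t-1}$ and $U_v$. Hence, except with probability $16(m-1)e^{-k/8}$, inequality (3) holds at $x$ for all these splits. By induction on the height, $N_{U_v}(x)$ then dominates the sum of the masks over any antichain in the subtree of a late node $v$.

For $j>t$, the nodes in $\{j\}\cup\mathcal R(j)$ form an antichain of late nodes. Every late node lies in the subtree of some $v\in\mathcal R(t)$. Therefore,
$$
h_j(x)\le N_{U_j}(x)+\sum_{v\in\mathcal R(j)}N_{U_v}(x)\le\sum_{v\in\mathcal R(t)}N_{U_v}(x)\le h_t(x).
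$$
The last inequality also gives $h_t(x)\ge0$. Thus (A) holds with $\pi=16me^{-k/8}\le1/(16mQ)$.

*The solution.* Let $\mathbf 1_S$ be the indicator vector of $S=S_1\cup\dots\cup S_m$. The set of a node of height $a$ contains exactly $2^{a+1}k$ elements of $S$. The vector $-\mathbf 1_S$ has no positive part, so only the terms with the small factor $\eta$ contribute to the masks:
$$
h_j(-\mathbf 1_S)\le-k+\sqrt2\,\eta k\Big(1+\sum_{a=0}^{\ell-1}2^{a/2}\Big)\le-k+4\eta k\sqrt m=-\frac k2.
$$
We may therefore take $w=-\frac4k\mathbf 1_S$ and $D=\frac4k(2km)^{1/q}$.

*Smoothness.* By concavity, the $i$-th weight of $P_U$ is at most $W(i)/i=\min\{1,\sqrt{k/i}\}$. So the squared weights sum to at most $k(1+\ln(256m^4))$. The function $h_j$ is a sum of at most $\ell+1$ terms that depend on disjoint sets of coordinates. It is therefore Lipschitz with constant
$$
M=2\sqrt{(\ell+1)\,k\,(1+\ln(256m^4))}\le C\sqrt k\,\ln(2T).
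$$

For $r=2$ we have $H_0=(2M)^{1-\nu}\mu^\nu=m^\nu(2M)^\kappa$, and
$$
H_0D^\kappa\le C\,m^\nu\big(m^{1/q}k^{1/q-1/2}\ln(2T)\big)^\kappa.
$$

For $\nu=0$ and arbitrary $r$, note that every subgradient of $g$ has $\ell_\infty$-norm at most $2$ and Euclidean norm at most $M$. Its $\ell_{r_*}$-norm is thus at most $2M^{2-2/r}$. This gives $H_0=4M^{2-2/r}$ and
$$
H_0D\le C\,m^{1/q}k^\Delta\ln(2T).
$$

In both cases, Lemma 1 completes the proof. $\square$

## 4 Upper Complexity Bound

Our method is an accelerated level method, in the spirit of Lan (2015), applied to a Gaussian smoothing of $f$ (Duchi et al., 2012). As in Bubeck et al. (2019) and Carmon et al. (2023), one batch is reweighted to serve many steps. Isotropic noise would cost a power of $n$, so we begin by describing where the noise is placed.

Fix integers $T\ge3$ and $1\le s\le n$, and put $L=\ln(nT)$ and
$$
\boxed{\;\gamma=\min\Big\{\frac1q,\ \frac12+\frac{2\Delta}\kappa\Big\},\qquad\alpha=\frac1T,\qquad\omega=s^{-\Delta}T^{-\gamma},\qquad\varepsilon=T(\alpha\omega)^\kappa.\;}
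$$
Note that $\omega\ge1/(\sqrt n\,T)$ and $\varepsilon\ge1/(nT^3)$.

Let $B$ be the unit $\ell_q$-ball. Set $\bar q=\max\{q,1+1/L\}$ and $\theta=(\bar q-1)/2$, and define, with $0/0=0$,
$$
\Phi(z)=\sum_i|z_i|^{\bar q},\qquad\chi(z,z')=\sum_i\frac{(z_i-z_i')^2}{\max\{|z_i|,|z_i'|\}^{2-\bar q}}.
$$
On $B$ we have $0\le\Phi\le1$ and $\chi(z,z')\ge\|z-z'\|_2^2$.

The *center* of a nonempty closed convex set $K\subseteq B$ is the minimizer of $\Phi$ on $K$. If $z$ and $z'$ are the centers of $K\supseteq K'$, then
$$
\theta\,\chi(z,z')\le\Phi(z')-\Phi(z).\tag{5}
$$
This follows from Taylor's formula, since $\langle\nabla\Phi(z),z'-z\rangle\ge0$ and $(|a|^{\bar q})''\ge2\theta|a|^{\bar q-2}$.

For each power of two $d$ with $1\le d\le nT$, *layer $d$* of a point $\bar z\in B$ consists of the coordinates with $1/(2d)<|\bar z_i|^{\bar q}\le1/d$. Put $a_d=T^{-1/2}d^{1/2-1/q}$ and
$$
b_d=\begin{cases}\lceil d/T\rceil,&d\le sT,\\[2pt] \big\lceil s\,(d/(sT))^{2/(2-\kappa)}\big\rceil,&sT<d\le sT^{2/\kappa},\\[2pt] \infty,&d>sT^{2/\kappa}.\end{cases}
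$$
The middle range is empty when $\kappa=2$. We maintain a diagonal covariance matrix $\Sigma$, initially zero, by the following rule. Marks are never removed.

**Marking rule at $\bar z$.** For each $d$, while layer $d$ of $\bar z$ contains at least $b_d$ coordinates without the mark $d$, choose $b_d$ of them, give them this mark, and increase their variances by $\alpha^2a_d^2/s$.

Each such operation adds an independent Gaussian vector $\zeta$ to the noise. We call $\mathbb E\|\zeta\|_r^\kappa$ its *cost*.

Finally, let $\mathcal G$ be the set of $s$-sparse vectors whose entries are multiples of $(nT)^{-2}$ in $[-2,2]$. It has at most $(nT)^{Cs}$ elements.

**Lemma 4.** *Apply the marking rule successively at the centers $\bar z_0=0,\bar z_1,\dots$ of $O(TL)$ decreasing closed convex subsets of $B$.*

*(a) The total cost is at most $E:=CL^4\varepsilon$.*

*(b) After the rule has been applied at $\bar z$, every $z\in B$ with $\chi(\bar z,z)\le1/T$ admits a vector $u$, supported on marked coordinates, and a vector $e\in\mathcal G$ such that*
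$$
\|\alpha u\|_{\Sigma^{-1}}^2\le Cs,\qquad\|z-\bar z-u-e\|_r\le CL\omega.
$$

The method handles the shift $u$ by reweighting, the shift $e$ by enumeration, and the remainder by smoothness.

**Theorem 5.** *Let $f$ be convex and satisfy (2), let $\psi:\mathbb R^n\to\mathbb R$ be a known convex function, and let $F=f+\psi$. Let $X$ be an $\ell_q$-ball of radius $R$. There is a randomized method, with $O(TL)$ rounds of at most $(nT)^{Cs}$ queries, whose output $\hat x\in X$ satisfies*
$$
F(\hat x)-\min_XF\le\frac{CL^4\,HR^{1+\nu}}{T^\nu\,(s^\Delta T^\gamma)^{1+\nu}}
$$
*with probability at least $1-1/(nT)$.*

**Proof.** By shifting and scaling, assume that $X=B$ and $H=1$. We query the origin and move the linearization of $f$ there into $\psi$. Then $f(0)=0$, $\nabla f(0)=0$, and $0\le f\le1$ on $B$. Let $x^*$ minimize $F$ on $B$, with value $F^*$, and let $x_0$ minimize $\psi$ on $B$. We have
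$$
\psi(x_0)\le F^*\le F(x_0)\le\psi(x_0)+1.
$$
If $E>1$, we return $x_0$. So assume that $E\le1$.

Write $f_\Sigma(x)=\mathbb Ef(x+\xi)$ for $\xi\sim\mathcal N(0,\Sigma)$, and $F_\Sigma=f_\Sigma+\psi$. Convexity and (2) give
$$
0\le f_\Sigma(w)-f_\Sigma(y)-\langle\nabla f_\Sigma(y),w-y\rangle\le\|w-y\|_r^\kappa.\tag{6}
$$
In particular, a marking operation increases $f_\Sigma$ at every point by an amount between zero and its cost.

*The method.* Put $\delta=1/(nT^4)$. For every level $\tau\in\psi(x_0)+\{0,\delta,2\delta,\dots,3\}$, we perform the run described below. All runs share the same rounds. One last round evaluates $F$ at their outputs, and we return the best one.

A run starts with $x=x_0$, $K=B$, $z=0$ and $\Sigma=0$. It makes $\lceil T/\theta\rceil+\lceil T\ln(1/\delta)\rceil=O(TL)$ rounds of the following form.

1. Set $\bar z=z$ and $\bar y=(1-\alpha)x+\alpha\bar z$. Apply the marking rule at $\bar z$.
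2. Draw $n^2T+1$ blocks of $N$ independent vectors $\xi\sim\mathcal N(0,\Sigma)$. Query all points $\bar y+\alpha e+\xi$ with $e\in\mathcal G$.
3. Take $u$ and $e$ for the current $z$ from Lemma 4(b), and put $y=\bar y+\alpha(u+e)$. Let $\lambda$ be the density of $\mathcal N(\alpha u,\Sigma)$ with respect to $\mathcal N(0,\Sigma)$. Using a new block, form the affine function
$$
l(w)=\frac1N\sum_\xi\lambda(\xi)\Big[f(\bar y+\alpha e+\xi)+\langle\nabla f(\bar y+\alpha e+\xi),w-y\rangle\Big].
$$
4. Replace $K$ by $\{w\in K:l(w)+\psi(w)\le\tau\}$. If this set is empty, stop the run. Otherwise, let $z^+$ be its center.
5. If $\|z^+-z\|_r\le\omega$, make a *serious step*: replace $x$ by $(1-\alpha)x+\alpha z^+$.
6. Replace $z$ by $z^+$. End the round if the step was serious or if $\Phi(z)-\Phi(\bar z)>\theta/T$. Otherwise, return to step 3.

The output of the run is its last point $x$.

By (5), we have $\chi(\bar z,z)\le1/T$ whenever step 3 is executed. Each return to step 3 follows an increase of $\Phi$ by at least $\theta\omega^2/n\ge\theta/(nT)^2$. So there are at most $n^2T$ returns in a round, and the blocks suffice.

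*Accuracy of the estimates.* Condition on everything that precedes the use of a block. The mean of $l$ is then the linearization of $f_\Sigma$ at $y$, and
$$
\mathbb E\lambda^4=\exp\big(6\|\alpha u\|^2_{\Sigma^{-1}}\big)\le e^{Cs}.
$$
Moreover, $|f(w)|\le\|w\|_r^\kappa$, $\|\nabla f(w)\|_{r_*}\le\|w\|_r^\nu$, and the entries of $\Sigma$ are $O(L)$. By the Cauchy–Schwarz inequality, each of the $n+1$ coefficients of $l$ has variance at most $e^{Cs}(nT)^C/N$.

Take $N=(nT)^{C's}$ with a large absolute constant $C'$. Chebyshev's inequality and a union bound show that, with probability at least $1-1/(nT)$, all the polynomially many functions $l$ satisfy
$$
\big|l(w)-f_\Sigma(y)-\langle\nabla f_\Sigma(y),w-y\rangle\big|\le\delta,\qquad w\in B.\tag{7}
$$
We assume this from now on. The total batch size is at most $(nT)^{Cs}$.

*Convergence.* Consider a run with $F^*+E+\delta\le\tau\le F^*+E+2\delta$. By (6), (7) and Lemma 4(a),
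$$
l(x^*)+\psi(x^*)\le F_\Sigma(x^*)+\delta\le\tau.
$$
Hence $K$ always contains $x^*$. At most $T/\theta$ rounds can increase $\Phi$ by more than $\theta/T$, so the run makes at least $T\ln(1/\delta)$ serious steps.

At a serious step, the new point $x^+$ satisfies
$$
\|x^+-y\|_r\le\alpha\|z^+-z\|_r+\alpha\|z-\bar z-u-e\|_r\le CL\alpha\omega.
$$
Using (6), (7), the convexity of $l+\psi$, and $z^+\in K$, we obtain
$$
\begin{aligned}
F_\Sigma(x^+)&\le(l+\psi)(x^+)+\delta+(CL\alpha\omega)^\kappa\\
&\le(1-\alpha)F_\Sigma(x)+\alpha\tau+2\delta+(CL\alpha\omega)^\kappa.
\end{aligned}
$$
The quantity $F_\Sigma(x)-\tau$ is initially at most $1$. Between serious steps it changes only through marking, by at most $E$ in total. Hence, at the end of the run,
$$
F(x)-\tau\le F_\Sigma(x)-\tau\le\delta+E+2T\delta+T(CL\alpha\omega)^\kappa.
$$
Since $T\delta\le\varepsilon$, this gives $F(x)-F^*\le CL^4\varepsilon$, which is the claim. $\square$

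Let us compare the two bounds in the range of parameters stated before the table. Put
$$
\Lambda=T^\nu\big(T^\gamma\ln^\Delta Q\big)^\kappa .
$$
Apply Theorem 5 with $s=\lfloor\ln Q/(CL)\rfloor$, with $\lfloor T/(CL)\rfloor$ in place of $T$, and with the regularizer as $\psi$. We get a $(T,Q)$-method. On all problems (1) with $\|x^*\|_q\le R(\Lambda)$, its error is at most $HR(\Lambda)^\kappa/\Lambda=\mathcal E(\Lambda)$, up to powers of $L$. For $r=2$ we have $\gamma=1/q$, and this matches Theorem 3.

For $q>1$, the bound on the solution may be very crude. In this case $F(x)-F^*\ge c_{p,q}\,\sigma\|x-x^*\|_q^p$, by uniform convexity (Xu, 1991). A run with error $HR^\kappa/\Lambda'$ therefore locates $x^*$ in a ball around its output, of radius $R^+$ given by
$$
R^+/\bar R=(R/\bar R)^{\kappa/p},\qquad \bar R=R(c_{p,q}\Lambda').
$$
Restarting in this ball, we reach radius $2\bar R$ after a number of runs that is doubly logarithmic in $R/\bar R$. For $q=1$, we keep the assumption $\|x^*\|_1\le R(\Lambda)$.

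## 5 Smoothness in Non-Euclidean Norms

Now let $q<r<2$. The sequential rate corresponds to the exponent $1/2+\Delta$ in place of $\gamma$. For every $\nu<1$ we have $\gamma>1/2+\Delta$, so Theorem 5 improves the power of $T$, while the dimension enters only through logarithms.

For $\nu=0$, this improvement is optimal. Theorem 3 covers the case $\gamma=1/q$, and the next theorem covers the other one.

**Theorem 6.** *Let $\nu=0$. For all $T,Q\ge1$ and $n\ge CT^2\ln(2TQ)$, the lower bound holds with*
$$
\Lambda=C\,T^{1/2+2\Delta}\ln^\Delta(2TQ).
$$

The proof adapts two Euclidean ideas. Garg et al. (2021) add decreasing multiples of the norm to the successive pieces. The wall function of Bubeck et al. (2019) discards gradients that correlate with the hidden vectors. We carry out both operations inside a cube, which controls the $\ell_{r_*}$-norm of the gradients.

**Proof.** Set
$$
\boxed{\;m=T+1,\qquad\rho^2=4\ln(64m^3Q),\qquad d=\lceil(24m\rho)^2\rceil,\qquad c_j=2\rho(m-j+1).\;}
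$$
We use the first $d$ coordinates. Let $u_1,\dots,u_m$ be independent and uniform on $[-1,1]^d$, and let $\mathcal F_t$ be generated by $u_1,\dots,u_t$. Define
$$
G_j^t=\Big\{v\in[-1,1]^d:\ \|v-u_j\|_2\le c_j,\ \ |\langle v,u_i\rangle|\le\rho\sqrt d\ \text{ for all }i\le t,\ i\ne j\Big\}.
$$
We check that this is a hidden chain with $M=\sqrt d$ and $\pi=4m^2e^{-\rho^2/4}=1/(16mQ)$.

*Property (B).* For a fixed $v$ in the cube and a uniform $u$, Hoeffding's inequality gives
$$
\mathbb P\big(|\langle v,u\rangle|>\rho\sqrt d\big)\le2e^{-\rho^2/2}.\tag{8}
$$
A union bound over $u_{t+1},\dots,u_m$ proves (B).

*Property (A).* For a standard Gaussian vector $u$ and a Borel set $A$, we have (Maurey, 1991)
$$
\mathbb P(u\in A)\cdot\mathbb P\big(\mathrm{dist}(u,A)\ge\rho\big)\le e^{-\rho^2/4}.\tag{9}
$$
The uniform measure on the cube is a $1$-Lipschitz image of the Gaussian measure, so it satisfies (9) too.

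Condition on $\mathcal F_{t-1}$, which fixes $x$. Let $Z$ be the set of all $v$ in the cube with $|\langle v,u_i\rangle|\le\rho\sqrt d$ for $i<t$. It is symmetric, and by (8) its measure is at least $1/2$. Define
$$
\varphi(u)=\sup\{\langle v,x\rangle:\ v\in Z,\ \|v-u\|_2\le c_t-\rho\},
$$
and let $a\in[-\infty,\infty)$ be a median of $\varphi$. Each of the sets
$$
A^+=\{\varphi\ge a\},\qquad A^-=\{\varphi\le a\},\qquad A^0=\{v\in Z:\langle v,x\rangle\ge0\}
$$
has measure at least $1/4$. By (9), except with probability $4(m+1)e^{-\rho^2/4}\le\pi$, the point $u_t$ is at distance less than $\rho$ from both $A^+$ and $A^0$, and every $u_j$ with $j>t$ is at distance less than $\rho$ from $A^-$.

In that case $G_t^t$ contains a point of $A^0$, so $h_t^t(x)\ge0$. It also contains the intersection of $Z$ with a ball of radius $c_t-\rho$ centered in $A^+$, so $h_t^t(x)\ge a$. For $j>t$ we have $c_j\le c_t-2\rho$. Hence $G_j$ lies in the intersection of $Z$ with a ball of radius $c_t-\rho$ centered in $A^-$, and $h_j(x)\le a$. This proves (A).

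*The solution.* Since $\mathbb E\|u_j\|_2^2=d/3$, Hoeffding's and Markov's inequalities show that
$$
\min_j\|u_j\|_2^2\ge\frac d4,\qquad\Big\|\sum_iu_i\Big\|_2\le2\sqrt{md}
$$
with probability at least $1-me^{-d/72}-1/12\ge7/8$. Then every $v\in G_j$ satisfies
$$
\Big\langle v,\sum_iu_i\Big\rangle\ge\frac d4-c_j\sqrt d-m\rho\sqrt d\ge\frac d8.
$$
We take $w=-\frac{16}d\sum_iu_i$ and $D=32\sqrt m\,d^{1/q-1}$.

All subgradients of $g$ lie in the cube, so $H_0=2d^{1-1/r}$. Thus $H_0D=64\sqrt m\,d^\Delta$, and Lemma 1 applies. $\square$

The two exponents meet when $1/r$ is the midpoint of $1/q$ and $1/2$. For smaller $r$ the dense instance of Theorem 6 is the worst one, and for larger $r$ it is the sparse instance of Theorem 3.

## 6 Discussion

The lower bound for $\ell_q$-regularization is a property of the problem. Under Euclidean smoothness it holds for randomized parallel methods, and $Q$ queries per round improve $\Lambda$ by the factor $(\ln Q)^{(1+\nu)(1/q-1/2)}$, up to powers of $\ln(nT)$. For $\nu=0$ and every intermediate norm $q<r<2$, polynomial batches already improve the power of $T$.

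Several questions remain open.

- For $\nu>0$ and $r<2$, our bounds match for polynomial batches whenever $\gamma=1/q$, because (2) with $r=2$ implies (2) for smaller $r$. Outside this range we do not claim that Theorem 5 is optimal.
- Theorem 3 needs dimension of order $T^4\ln(2TQ)$. We do not know whether $T^4$ can be reduced to $T^2$, as in Theorem 6.
- Theorem 5 counts only oracle rounds. Its batches are large, and its inner steps are sequential. It would be useful to obtain the same rates with a small total amount of work.

## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 1

Define the $\mathcal F_t$-measurable function
$$
g_t=\max\Big\{-2,\ \max_{j\le t}\Big[h_j^t-\frac{j-1}m\Big]\Big\}.
$$
Let $x$ be $\mathcal F_{t-1}$-measurable. We claim that, with probability at least $1-2\pi$, the functions $\mathcal S_\mu[g]$ and $\mathcal S_\mu[g_t]$ have the same value and gradient at $x$, and this value is at least $-1$.

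Let $y$ be the minimizer in the definition of $\mathcal S_\mu[g_t](x)$. The vector $\mu(x-y)\in\partial g_t(y)$ is a convex combination of slopes of affine functions that equal $g_t(y)$ at $y$. Each of these is either the constant $-2$ or has the form $\langle v_j,\cdot\rangle-(j-1)/m$ with $v_j\in G_j^t$. We need at most one vector $v_j$ for each $j\le t$, and we choose them $\mathcal F_t$-measurably.

By (B), except with probability $\pi$, each $v_j$ lies in $G_j$. All these affine functions are then minorants of $g$, and so
$$
g(z)\ge g_t(y)+\mu\langle x-y,z-y\rangle\qquad\text{for all }z.\tag{10}
$$

For $j\le t$ we have $h_j\le h_j^t$. On the event in (A), for $j>t$ we have
$$
h_j(y)\le h_t^t(y)+2M\|x-y\|_2\le h_t^t(y)+\frac1{2m}.
$$
Hence $g(y)\le g_t(y)$. Together with (10), this gives $g(y)=g_t(y)$ and $\mu(x-y)\in\partial g(y)$. The two smoothings therefore have the same value and gradient at $x$. By (A), this value is at least $-\frac{t-1}m-\frac1{8m}\ge-1$. The claim is proved.

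Now, for $R>0$, let
$$
f(x)=\beta\,\mathcal S_\mu[g](Dx/R),\qquad\beta=HR^\kappa/\Lambda.
$$
This function satisfies (2), since $\beta H_0(D/R)^\kappa\le H$.

Fix the seed of the method, and simulate it by answering round $t$ with $g_t$ in place of $g$. The queries of round $t$ are then $\mathcal F_{t-1}$-measurable. We regard the output as a query of round $T+1\le m$. By the claim, except with probability $2mQ\pi\le1/8$, all simulated answers are the true ones and $f(\hat x)\ge-\beta$. On this event the simulated run coincides with the true run.

Thus, with probability at least $3/4$ over the chain and the seed, the point $w$ exists and $f(\hat x)\ge-\beta$. We fix a realization of the chain for which $w$ exists and $f(\hat x)\ge-\beta$ has probability at least $3/4$ over the seed.

The point $\tilde w=Rw/D$ has $\|\tilde w\|_q\le R$ and is a global minimizer of $f$, with value $-2\beta$. This already gives the lower bound $\beta$ for minimizing $f$ over the ball of radius $R$. It also shows that every solution of (1) satisfies $\|x^*\|_q\le\|\tilde w\|_q\le R$.

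Finally, take $R=R(\Lambda)$, so that $\beta=\sigma R^p=\mathcal E(\Lambda)$. Then $F(\hat x)\ge-\beta$, while
$$
F^*\le F(\tilde w)\le-2\beta+\beta/p\le-3\beta/2.\qquad\square
$$

### A.2 Proof of Lemma 2

By the integral formula for $P_U$, it suffices to prove
$$
W(|A\cap U'|)+W(|A\cap U''|)\le W(|A|)\tag{11}
$$
for every superlevel set $A\subseteq U$ of $x_+$ or of $x_-$.

If $|A|\le k$, the left side of (11) is at most $|A|=W(|A|)$.

If $|A|>k$, the left side is at most $\sqrt{2k\,|A\cap(U'\cup U'')|}$. By (4), this exceeds $\sqrt{k|A|}=W(|A|)$ with probability at most $e^{-|A|/8}$.

The superlevel sets of a vector are nested, so there is at most one of each size. The total probability of failure is thus at most $2\sum_{a>k}e^{-a/8}\le16e^{-k/8}$. $\square$

### A.3 Proof of Lemma 4

We begin with two observations. First, $0\le1/q-1/\bar q\le1/L$. So replacing $1/\bar q$ by $1/q$ in the exponent of a number from $[1,nT]$ changes the result by a bounded factor. In particular, $\|v\|_q\le C\|v\|_{\bar q}$.

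Second,
$$
a_d\,\min\{b_d,2d\}^{1/r-1/2}\le2\omega\qquad\text{for }d>sT.\tag{12}
$$
Indeed, for $d>sT^{2/\kappa}$ the left side is at most $2T^{-1/2}d^{-\Delta}\le2\omega$. In the middle range we have $b_d\le 2d$, and dropping the ceiling in $b_d$ costs at most a factor $2$. The expression $a_db_d^{1/r-1/2}$ then becomes a constant times a power of $d$. Its values at the two ends of the range are $s^{-\Delta}T^{-1/q}$ and $s^{-\Delta}T^{-1/2-2\Delta/\kappa}$, and both are at most $\omega$.

**Part (a).** We first bound the number of coordinates that ever enter a given layer, by the dyadic argument of Rademacher and Menshov.

Let $y_t$ be the vector with entries $|\bar z_{t,i}|^{\bar q/2}$, so that $y_0=0$. For $a\ge b\ge0$ with $a>0$, we have $a^{\bar q/2}-b^{\bar q/2}\le(a-b)a^{\bar q/2-1}$. With (5), this gives
$$
\|y_{t'}-y_t\|_2^2\le\chi(\bar z_t,\bar z_{t'})\le\frac{\Phi(\bar z_{t'})-\Phi(\bar z_t)}\theta,\qquad t<t'.
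$$
Hence the squared increments of $y$ over all dyadic time intervals of one length sum to at most $1/\theta$. There are $O(L)$ lengths, and every interval $[0,t]$ is a union of dyadic intervals of distinct lengths. The Cauchy–Schwarz inequality, applied in each coordinate, yields
$$
\sum_i\max_t|\bar z_{t,i}|^{\bar q}\le\frac{CL^2}\theta\le CL^3.
$$
So at most $CL^3d$ coordinates ever enter layer $d$, and there are at most $CL^3d/b_d$ operations with the mark $d$.

For a standard Gaussian vector $\zeta_0\in\mathbb R^b$, we have
$$
\mathbb E\|\zeta_0\|_r^\kappa\le b^{\kappa(1/r-1/2)}\,\mathbb E\|\zeta_0\|_2^\kappa\le b^{\kappa/r}.
$$
The operations with the mark $d$ therefore cost at most $CL^3\,T(\alpha\omega_d)^\kappa$ in total, where
$$
\omega_d=a_d\,s^{-1/2}\,b_d^{1/r}\Big(\frac d{b_dT}\Big)^{1/\kappa}.
$$
Using $a_d=T^{-1/q}(d/T)^{1/2-1/q}$ and $\Delta\le1/2$, we check that $\omega_d\le2\omega$ whenever $b_d$ is finite.

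- If $d\le T$, then $\omega_d=T^{-1/q}s^{-1/2}(d/T)^{1/2-1/q+1/\kappa}\le T^{-1/q}s^{-1/2}$.
- If $T<d\le sT$, then $\omega_d\le2T^{-1/q}s^{-1/2}(d/T)^{1/2-\Delta}\le2T^{-1/q}s^{-\Delta}$.
- If $sT<d\le sT^{2/\kappa}$, then $(d/(sT))^{1/\kappa}\le(b_d/s)^{1/\kappa-1/2}$. Hence $\omega_d\le a_db_d^{1/r-1/2}$, and (12) applies.

Summing over the $O(L)$ layers proves (a).

**Part (b).** Let $v=z-\bar z$. Denote by $v^d$ the restriction of $v$ to those coordinates of layer $d$ where $|z_i|\le2|\bar z_i|$. On these coordinates, the denominators in $\chi(\bar z,z)$ are at most $2d^{1-2/\bar q}\le CTa_d^2$. Therefore,
$$
\sum_d\frac{\|v^d\|_2^2}{a_d^2}\le C.\tag{13}
$$

Let $v^0=v-\sum_dv^d$. Its coordinates are of two kinds. If $|z_i|>2|\bar z_i|$, then $|z_i|\le2|v_i|$, and $|v_i|^{\bar q}$ is at most twice the $i$-th term of $\chi(\bar z,z)$. Otherwise, $i$ belongs to no layer, and $|v_i|^{\bar q}\le9|\bar z_i|^{\bar q}\le9/(nT)$. Thus $\|v^0\|_{\bar q}^{\bar q}\le11/T$, and $\|v^0\|_q\le CT^{-1/q}$.

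Split $v^d=u^d+w^d$, where $u^d$ is the part on the coordinates that carry the mark $d$, and let $u=\sum_du^d$. These coordinates have variance at least $\alpha^2a_d^2/s$, so (13) gives $\|\alpha u\|_{\Sigma^{-1}}^2\le Cs$.

A layer has fewer than $2d$ coordinates. By the marking rule, $w^d$ has fewer than $\min\{b_d,2d\}$ nonzero entries, and by (13), $\|w^d\|_2\le Ca_d$.

- For $d>sT$, inequality (12) gives $\|w^d\|_r\le C\omega$.
- For $d\le sT$, the vector $w^d$ has at most $d/T$ nonzero entries, so $\|w^d\|_q\le Ca_d(d/T)^{1/q-1/2}=CT^{-1/q}$.

Hence $v'=v^0+\sum_{d\le sT}w^d$ satisfies $\|v'\|_q\le CLT^{-1/q}$, and its entries lie in $[-2,2]$.

Remove from $v'$ its $s$ entries of largest absolute value. The remaining entries are at most $s^{-1/q}\|v'\|_q$ in absolute value, so their $\ell_r$-norm is at most $s^{-\Delta}\|v'\|_q\le CL\omega$. Rounding the $s$ removed entries gives a vector $e\in\mathcal G$, with an error of at most $s/(nT)^2\le\omega$. Finally,
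$$
\|v-u-e\|_r\le\|v'-e\|_r+\sum_{d>sT}\|w^d\|_r\le CL\omega.\qquad\square
$$
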